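# Learning Causal Generative Models from Partial Labels: A Sharp Logarithmic Lower Bound under Gaussian Decoder Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-supervised causal generative models such as ICM-VAE attach one label to each causal mechanism and assume that every training image carries all $n$ labels. We study how far this assumption can be relaxed when the decoder is invertible, its noise is Gaussian with known variance, and labels are missing completely at random. Under an integrability condition, one label per image identifies the conditional generator $p(x\mid u)$, whatever the dependence among the labels. Estimation is much harder. Let $\kappa$ be the size of the smallest set of labels never annotated together. For light-tailed models with locally Lipschitz log-mechanisms and a known label distribution, the minimax squared Hellinger risk is $\Theta((\log N)^{-\kappa})$. It is polynomially small if either all labels or noise-free images are available. With an unknown label distribution, the risk is $\Theta((\log N)^{-\kappa/2})$ for even $\kappa$; for odd $\kappa$ our bounds differ by a factor $\sqrt{\log N}$. When $\kappa<n$, an exponential gap in sample size already occurs for Gaussian mechanisms with a known graph and a known linear decoder.

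## 1 Introduction

Causal representation learning explains images through a small number of causally related latent factors. Supervision often comes from labels $u=(u_1,\dots,u_n)$, one for each factor. In ICM-VAE [Komanduri et al., 2024], the label $u_i$ enters only the mechanism of factor $i$, and the decoded image is observed with Gaussian noise. That work assumes complete labels and leaves partially observed labels as a future direction.

These two modeling choices have opposite effects on partial supervision. Since each mechanism reads one label, the log-likelihood of a clean image is additive over the labels. Its expectation can therefore be computed from images carrying one label each. Decoder noise destroys this additivity. Identifiability proofs remove the noise by Fourier inversion, so they do not register what it costs.

We compute this cost over a light-tailed Lipschitz class. Noise alone permits a polynomial rate, and so do missing labels alone. Together they force a logarithmic rate, even when every image lacks only one label. Table 1 summarizes the rates.

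**Related Work.** The analyses of iVAE [Khemakhem et al., 2020], CausalVAE [Yang et al., 2021] and ICM-VAE start from equality of the distributions $p(x\mid u)$. So do later results on general environments [Jin and Syrgkanis, 2023; Ng et al., 2026] and the framework of Yi et al. [2026], which also treats extrapolation to unseen attribute values. We ask whether this starting point can be reached when no image has a complete label vector.

The closest guarantee we know is due to Shu et al. [2020], who show that separately labeled factors can be combined to obtain disentanglement. Their labels equal the factors, their images are noise-free, and their guarantee concerns exact distribution matching. Locatello et al. [2020] study scarce and incomplete labels empirically. Risebrow and Berrett [2026] give minimax rates for linear regression with missing covariates.

Logarithmic rates are classical in Gaussian deconvolution [Carroll and Hall, 1988; Fan, 1991] and errors-in-variables regression [Fan and Truong, 1993]. There the target lies behind the noise. Our target is the distribution of the *noisy* image, and such Gaussian mixtures are ordinarily easy to estimate [Ghosal and van der Vaart, 2001]. We borrow oscillating perturbations and band-limited kernels from the deconvolution literature. We also use the parity construction familiar from secret sharing, and the two-point method [Tsybakov, 2009]. Our identifiability proof adapts the uniqueness argument for log-linear models with given margins [Birch, 1963; Csiszár, 1975].

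**Contributions.** (1) Under integrability, we show that one label per image identifies $p(x\mid u)$, even for dependent labels with an unknown distribution. (2) For regular models (Definition 1) with a known label distribution, we prove matching logarithmic bounds for every incomplete annotation design that covers all labels. (3) For even $\kappa$, we show that an unknown label distribution exactly halves the exponent. (4) For $\kappa<n$, we construct Gaussian ICM-VAE models with $L$-Lipschitz slopes that can be distinguished from $O(1)$ fully labeled images but require $e^{\Omega(L^2)}$ partially labeled ones.

| Training data | Label distribution known | Label distribution unknown |
|---|---|---|
| All labels, noisy images | $O(N^{-c})$ | $O(N^{-c})$ |
| One label, clean images | $O(N^{-c})$ | $O(N^{-c})$ |
| One label, noisy images | $\Theta((\log N)^{-2})$ | $\Theta((\log N)^{-1})$ |
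| Every set of $s<n$ labels, noisy images | $\Theta((\log N)^{-(s+1)})$ | $\Theta((\log N)^{-(s+1)/2})$ for odd $s$ |

*Table 1: Minimax squared Hellinger risk for $p(x\mid u)$ over regular models.*

## 2 Preliminaries

Fix $n\ge2$, $d\ge n+1$ and a known noise level $\sigma>0$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $H^2\le\|p-q\|_1\le2H$. The Wasserstein distance is $W_1$.

### 2.1 Generative Model

A model $\theta$ consists of a label distribution $\nu$ on $\mathbb R^n$, a DAG on $[n]$, positive conditional densities $p_i$ defined for all real label values, and a decoder $g:\mathbb R^n\to\mathbb R^d$ that is a diffeomorphism onto its image. It generates

$$
u\sim\nu,\qquad z\mid u\sim\prod_{i=1}^n p_i(z_i\mid z_{\mathbf{pa}_i},u_i),\qquad y=g(z),\qquad x=y+\xi, \tag{1}
$$

where $\xi\sim\phi_\sigma$ is independent of the rest. The labels may be dependent, or even deterministic functions of one another.

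Write $p_i=h_i(z)\exp\ell_i(g(z),u_i)$, where $h_i>0$ does not involve the labels. One may always take $h_i=1$. We call the $\ell_i$ *potentials*. The clean and noisy images have conditional distributions

$$
q_u(dy)=\exp\Big(\sum_i\ell_i(y,u_i)\Big)\mu(dy),\qquad p_u=q_u*\phi_\sigma, \tag{2}
$$

where the measure $\mu$ does not depend on $u$.

Our target is the conditional generator $u\mapsto p_u$, because the latent coordinates can remain ambiguous even with complete labels. For Gaussian mechanisms on $1\to2$, the shear $z_2\mapsto z_2+z_1$ can be absorbed into the second mechanism and the decoder. This is an instance of the surrounded-node ambiguity studied by Jin and Syrgkanis [2023]. We therefore do not rely on the elementwise recovery asserted in Theorem 1 of Komanduri et al. [2024].

### 2.2 Regularity

**Definition 1 (Regular Model).** For $B\ge2$, a model belongs to $\mathcal M_B$ if its potentials can be chosen and extended to $\mathbb R^{d+1}$ so that, for all $v,v'$:

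1. $|\ell_i(v)|\le B(1+|v|)^B$.
2. $|\ell_i(v)-\ell_i(v')|\le B(1+|v|+|v'|)^B|v-v'|$.
3. $\mathbb E\exp\big((|y|+|u|)^{1/B}\big)\le B$.

For example, take Gaussian mechanisms with the ICM-VAE mean $e^{c_i(z_{\mathbf{pa}_i})}u_i+d_i(z_{\mathbf{pa}_i})$. Suppose that $c_i$ and the log-variance are bounded and Lipschitz, $d_i$ is Lipschitz, $g$ is bi-Lipschitz, and the labels are sub-Gaussian. Such a model lies in $\mathcal M_B$ for some $B$.

Throughout, $c$ and $C$ denote positive constants depending only on $n,d,\sigma,B$.

## 3 Annotation Order

An *annotation design* is a family $\mathcal S$ of subsets of $[n]$ whose union is $[n]$. For each $S\in\mathcal S$, the learner receives $N$ copies of $(x,u_S)$. All samples are independent and come from the same model.

**Definition 2 (Annotation Order).** The order $\kappa$ of $\mathcal S$ is the smallest size of a set $T\subseteq[n]$ contained in no member of $\mathcal S$. If $[n]\in\mathcal S$, then $\kappa=\infty$.

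Thus $\kappa\ge2$. The design consisting of all sets of size $s<n$ has $\kappa=s+1$.

**Definition 3 (Minimax Risk).** The loss of an estimate $\tilde p$ is $\mathcal L(\theta,\tilde p)=\int H^2(p_u,\tilde p_u)\,\nu(du)$. The risks with known and unknown label distribution are

$$
\mathfrak R_N^{\rm kn}=\sup_\nu\ \inf_{\tilde p}\ \sup_{\theta\in\mathcal M_B:\,\nu_\theta=\nu}\mathbb E\,\mathcal L(\theta,\tilde p),
\qquad
\mathfrak R_N^{\rm un}=\inf_{\tilde p}\ \sup_{\theta\in\mathcal M_B}\mathbb E\,\mathcal L(\theta,\tilde p).
$$

The first corresponds to ICM-VAE, which treats the label distribution as given.

## 4 Proposed Constructions

Fix a set $T$ of size $\kappa<\infty$ that is never annotated together. Both constructions let the mechanisms oscillate at a high frequency $\omega$. Noise hides the individual oscillations, but their product has a slowly varying component that survives.

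### 4.1 Parity in the Decoder

Write $\chi_A(u)=\prod_{i\in A}u_i$. The labels lie in $\{\pm1\}^n$, with distribution $\nu_\rho(u)=2^{-n}(1+\rho\chi_T(u))$. The graph is empty. For $\omega\ge4$ and $\eta=1/\omega$, set

$$
p_i(z_i\mid u_i)=\phi_1(z_i)\big(1+2\eta[u_i]\sin\omega z_i\big), \tag{3}
$$

where $[u_i]$ is $u_i$ clipped to $[-1,1]$. This is a density because the sine is odd.

For $|t|<1$, let $\Theta_t$ be the inverse of $\vartheta\mapsto\vartheta+t\sin\vartheta$. Given coefficients with $\sum_A|\alpha_A|\le3/4$ and a second frequency $\Omega$, define

$$
t(z)=\sum_A\alpha_A\prod_{i\in A}\sin\omega z_i,\qquad
g(z)=\big(z,\ \cos\Theta_{t(z)}(\Omega z_1),\ 0,\dots,0\big). \tag{4}
$$

The decoder is smooth, and its inverse is a coordinate projection. Its derivative grows with $\Omega$, which Definition 1 allows. The potentials $\log(1+2\eta[u_i]\sin\omega y_i)$ are uniformly bounded and Lipschitz, and $y$ is uniformly sub-Gaussian. All these models therefore lie in $\mathcal M_B$ once $B$ exceeds a constant depending on $n$.

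### 4.2 Parity in Gaussian Mechanisms

Suppose $\kappa<n$, and choose $j\notin T$. The labels are independent standard Gaussians, the decoder is $g(z)=(z,0)$, and the edges are $j\to i$ for $i\in T$.

Let $\gamma^+$ be a $2\pi$-periodic path on the edges of the cube $[-1,1]^T$. For half of its period in total, it moves at constant speed along an Euler circuit that traverses every edge once in each direction. For the other half, it rests for equal times at the vertices whose coordinates have product $+1$. Obtain $\gamma^-$ by negating one coordinate.

For $0<\eta\le1/4$, define the models $\theta^\pm$ by

$$
\begin{aligned}
z_i&\sim\mathcal N(u_i,\ 2+\sin u_i), && i\notin T,\\
z_i&\sim\mathcal N(b_iu_i,\ 1-b_i^2),\quad b_i=\tfrac12+\eta\gamma_i^\pm(\omega z_j), && i\in T.
\end{aligned} \tag{5}
$$

These mechanisms have the sufficient statistics $(z_i,z_i^2)$ and the label-affine means used in ICM-VAE. Every label has slope at least $1/4$.

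## 5 Identifiability and Minimax Analysis

We first show that partial labels suffice at the population level.

**Theorem 1 (Identifiability from Single Labels).** *Let $\theta$ and $\hat\theta$ be models of the form (1) with the same $\sigma$. Their graphs, decoders and label distributions may differ. Assume that:*

1. *The potentials of each model are integrable under that model.*
2. *For every $i$, the distribution of $(x,u_i)$ is the same under both models.*

*Then $p_u=\hat p_u$ for $\nu$-almost every $u$ and for $\hat\nu$-almost every $u$.*

The separation of labels across mechanisms is essential. Under the general conditioning of iVAE, take independent uniform signs as labels, let $z_1\sim\mathcal N(\pm u_1u_2,1)$, and let the other factors ignore the labels. The two choices of sign agree on every $(x,u_i)$ but have different generators.

Our main result gives the statistical price of Theorem 1.

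**Theorem 2 (Minimax Rates).** *There is a constant $B_0(n)$ such that the following hold for $B\ge B_0(n)$, every annotation design, and all sufficiently large $N$.*

1. *If $\kappa<\infty$, then*
$$c(\log N)^{-\kappa}\le\mathfrak R_N^{\rm kn}\le C(\log N)^{-\kappa}.$$
2. *If $\kappa<\infty$, then*
$$c(\log N)^{-\lceil\kappa/2\rceil}\le\mathfrak R_N^{\rm un}\le C(\log N)^{-\kappa/2}.$$
3. *If $\kappa=\infty$, or if the training samples are $(y,u_S)$ in place of $(x,u_S)$, then both risks are at most $CN^{-c}$.*

With a known label distribution, risk $\varepsilon$ thus takes $N=\exp(\Theta(\varepsilon^{-1/\kappa}))$ samples. Passing from all sets of $s$ labels to all sets of $s+1$ gains one power of $\log N$, until the last label makes the rate polynomial.

Additional finite smoothness of the potentials does not restore a polynomial rate. For an integer $\beta\ge1$, taking $\eta=\omega^{-\beta}$ in (3) bounds their first $\beta$ derivatives in $y$. The same proof then gives the lower bound $c_\beta(\log N)^{-\beta\kappa}$.

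The gap also persists with strong label effects and a known linear decoder.

**Theorem 3 (Gaussian Mechanisms).** *Suppose $\kappa<n$. For all sufficiently large $L$, there is a pair $\theta^\pm$ of the form (5), with $L$-Lipschitz slopes $b_i$, such that:*

1. *Both models satisfy the rank condition in the sufficient variability assumption of Komanduri et al. [2024]: their natural parameter vectors affinely span $\mathbb R^{2n}$.*
2. *$C$ fully labeled samples distinguish them with both error probabilities at most $1/3$.*
3. *Any test achieving this under $\mathcal S$ needs $N\ge e^{cL^2}$.*

*Moreover, the lower bound in Theorem 2(1) holds within the regular models of the form (5).*

All proofs are in Appendix A.

## 6 Conclusion

When each mechanism reads its own label and the potentials are integrable, single labels identify the conditional generator. Under Gaussian decoder noise, its minimax risk over regular models is nevertheless logarithmic for every incomplete design. The exponent is exactly $\kappa$ when the label distribution is known, and exactly $\kappa/2$ when it is unknown and $\kappa$ is even. We have not determined the exponent for odd $\kappa$ with an unknown label distribution. The bounds are worst-case statements at a fixed noise level, and they do not exclude faster rates for fixed parametric families.

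# Appendices

## A Theory

### A.1 Proof of Theorem 1

The Gaussian characteristic function has no zeros, so $(y,u_i)$ has the same distribution under both models. By (2), the common distribution of $y$ is equivalent to both $\mu$ and $\hat\mu$. Hence

$$
\delta(y,u):=\log\frac{dq_u}{d\hat q_u}(y)=a(y)+\sum_i(\ell_i-\hat\ell_i)(y,u_i),\qquad a=\log\frac{d\mu}{d\hat\mu}.
$$

Each potential depends only on $(y,u_i)$. It is therefore integrable under both models, with the same mean.

Since $\mathbb Ee^{-\delta}=1$, the negative part of $\delta$ is integrable under $\theta$, and so is that of $a$. Since $\hat{\mathbb E}e^\delta=1$, the positive part of $a$ is integrable under $\hat\theta$. The distribution of $y$ is common, so $a$ is integrable and $\mathbb E\delta=\hat{\mathbb E}\delta$. This says

$$
\int\mathrm{KL}(q_u\|\hat q_u)\,\nu(du)=-\int\mathrm{KL}(\hat q_u\|q_u)\,\hat\nu(du).
$$

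Both integrals are nonnegative, so both vanish. ∎

### A.2 A Stability Inequality

**Proposition 1.** *Let $\kappa<\infty$ and $\theta,\hat\theta\in\mathcal M_B$. Let $\Delta$ be the largest $W_1$ distance between their distributions of $(x,u_S)$, over $S\in\mathcal S$. There are constants $C_0,\omega_0$, depending only on $n,d,\sigma,B$, such that $\omega\ge\omega_0$ and $\Delta\le e^{-C_0\omega^2}$ imply*

$$
\mathcal L(\theta,\hat p)\le C\omega^{-\kappa},\qquad\text{and}\qquad \mathcal L(\theta,\hat p)\le C\omega^{-2\kappa}\ \text{ if }\nu=\hat\nu.
$$

*If $\Delta$ is computed from $(y,u_S)$, the hypothesis $\Delta\le\omega^{-C_0}$ suffices.*

*Proof Intuition.* We replace the Gaussian noise by noise of size $1/\omega$. At that resolution, an interaction among $k\ge2$ labels in the log-likelihood is an averaged cumulant of size $\omega^{-k}$. The data control all interactions of order below $\kappa$, so the argument of A.1 goes through with a remainder of size $\omega^{-\kappa}$.

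*Proof.* Fix a Schwartz probability density $K$ whose Fourier transform is smooth and compactly supported. One can take the normalized squared modulus of the inverse Fourier transform of a smooth bump. Put $K_\omega(v)=\omega^dK(\omega v)$, and let $K'_\omega$ be $K_\omega$ conditioned on $|v|\le\omega^{-1/2}$.

Let $w=y+\zeta$ with independent $\zeta\sim K'_\omega$. Its density given $u$ is $k_u=q_u*K'_\omega$. Set $R=\omega^{1/(4B)}$, and let $Q$ be the distribution of $(y,w,u)$ conditioned on $u\in[-R,R]^n$. We write $Qf$ for expectation under $Q$, and hats denote the same objects for $\hat\theta$.

The two truncations remove probability $O(\omega^{-M})$ for every fixed $M$, and the same bound holds for $Q(|w|>R)$. Each fixed moment of $(w,u)$ is uniformly bounded under $Q$ and $\hat Q$.

**Step 1 (Changing the Noise).** Let $|A|<\kappa$. Suppose $f(w,u_A)$ is measurable, bounded by $\omega$, and $\omega$-Lipschitz in $u_A\in[-R,R]^A$. We claim that

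$$
|Qf-\hat Qf|\le C\omega^{-2\kappa}. \tag{6}
$$

Extend $f$ by clipping each label to $[-R,R]$. Undoing both truncations costs $O(\omega^{-2\kappa})$, so we may take $\zeta\sim K_\omega$ and unconditioned labels.

Define $D$ by $\mathcal FD(s)=\mathcal FK(s/\omega)e^{\sigma^2|s|^2/2}$, so that $D*\phi_\sigma=K_\omega$. This transform is supported in $|s|\le C\omega$, and its derivatives up to order $d+1$ are bounded by $e^{C\omega^2}$. Therefore $\|D\|_1+\|\nabla D\|_1\le e^{C_1\omega^2}$ for some constant $C_1$. Now

$$
\mathbb Ef(y+\zeta,u_A)=\mathbb E\tilde f(x,u_A),\qquad \tilde f(x,u_A)=\int f(v,u_A)D(v-x)\,dv,
$$

and $\tilde f$ is $C\omega e^{C_1\omega^2}$-Lipschitz. Since $A$ lies in a member of $\mathcal S$, (6) follows with $C_0=C_1+1$. For clean images, take $D=K_\omega$. The Lipschitz constant is then $C\omega^2$, and $C_0=2n+2$ suffices.

**Step 2 (Low-Order Interactions).** Let $m,\hat m$ be the densities of $w$ under $Q,\hat Q$. By (6) with $A=\emptyset$, we have $\|m-\hat m\|_1\le C\omega^{-2\kappa}$. Define

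$$
G=\{w:\ |w|\le R,\ m(w)>0,\ \hat m(w)/2\le m(w)\le2\hat m(w)\}.
$$

Where a condition on the densities fails, $m+\hat m\le3|m-\hat m|$. Thus

$$
Q(G^c)+\hat Q(G^c)\le C\omega^{-2\kappa}. \tag{7}
$$

For $w\in G$, $u\in[-R,R]^n$ and $t\in[0,1]^n$, put

$$
F(t)=\log\int\exp\Big(\sum_it_i\ell_i(y,u_i)\Big)K'_\omega(w-y)\,\mu(dy).
$$

The integral is positive because $m(w)>0$. It is finite because the potentials are locally bounded, which by (2) also makes $\mu$ locally finite. Möbius inversion gives

$$
\log k_u(w)=F(\mathbf 1)=\sum_{A\subseteq[n]}f_A(w,u_A),\qquad f_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}F(\mathbf 1_{A'}).
$$

On the region of integration, the potentials and their Lipschitz constants are at most $C\omega^{1/4}$. So $|F(t)-F(0)|\le C\omega^{1/4}$, and $F(t)$ is $C\omega^{1/4}$-Lipschitz in $u$. Both bounds pass to $f_A$ when $A\ne\emptyset$.

For $A=\emptyset$, note that $m(w)$ is an average of the $k_u(w)$. Hence $|\log m-f_\emptyset|\le C\omega^{1/4}$, and so $|f_\emptyset-\hat f_\emptyset|\le C\omega^{1/4}$ on $G$. For large $\omega$, (6) now yields

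$$
\big|(Q-\hat Q)[1_G(f_A-\hat f_A)]\big|\le C\omega^{-2\kappa}\qquad(|A|<\kappa). \tag{8}
$$

**Step 3 (High-Order Interactions).** Let $|A|\ge\kappa$. Put $X_i=\ell_i(y,u_i)-\ell_i(w,u_i)$ and $\Lambda=C(1+|w|+|u|)^B$. On the region of integration,

$$
|X_i|\le\Lambda|y-w|\le C\omega^{-1/4}\le1.
$$

Let $\mu_w$ be the probability measure proportional to $K'_\omega(w-y)\mu(dy)$, and let $\mu_{w,t,u}$ be its normalized tilt by $\exp(\sum_it_iX_i)$. Every such tilt has density in $[e^{-2n},e^{2n}]$ relative to $\mu_w$. So does the conditional distribution of $y$ given $w$ under $Q$, since it is a mixture of the $\mu_{w,\mathbf 1,u}$.

By the fundamental theorem of calculus,

$$
f_A=\int_{[0,1]^A}\partial_AF(t_A,0)\,dt_A,
$$

where $\partial_A$ differentiates once in each $t_i$ with $i\in A$. Since $|A|\ge2$, this derivative is the joint cumulant of $(X_i)_{i\in A}$ under the tilted measure. A cumulant is a fixed linear combination of products of moments. By Hölder's inequality, each product is bounded in absolute value by the tilted mean of $(\Lambda|y-w|)^{|A|}$, and hence by that of $(\Lambda|y-w|)^\kappa$. Therefore

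$$
|f_A|\le C\Lambda^\kappa a(w),\qquad a(w)=Q\big[|\zeta|^\kappa\mid w\big].
$$

Jensen's inequality gives $Qa^4\le\mathbb E|\zeta|^{4\kappa}\le C\omega^{-4\kappa}$, and the definition of $G$ gives $\hat Q[1_Ga^4]\le2Qa^4$. The moments of $\Lambda$ are bounded under both measures. Apply Cauchy–Schwarz, and repeat the argument for $\hat f_A$, to obtain

$$
Qr^2+\hat Qr^2\le C\omega^{-2\kappa},\qquad r:=1_G\sum_{|A|\ge\kappa}(f_A-\hat f_A). \tag{9}
$$

**Step 4 (Comparing Likelihoods).** The inequality $s\log(s/s')\ge2(s-\sqrt{ss'})$ implies

$$
\int_Gk_u\log\frac{k_u}{\hat k_u}\ge H^2(k_u,\hat k_u)-2\int_{G^c}k_u.
$$

Average this over $u$ under $Q$, average its counterpart with the models exchanged under $\hat Q$, and add. With $J=Q[H^2(k_u,\hat k_u)]$, (7) and (8) give

$$
J\le(Q-\hat Q)r+C\omega^{-2\kappa}.
$$

By (9), $J\le C\omega^{-\kappa}$.

If $\nu=\hat\nu$, then $J$ is the squared Hellinger distance between the two distributions of $(w,u)$. In that case

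$$
|(Q-\hat Q)r|\le\sqrt{2J\,(Qr^2+\hat Qr^2)}\le C\omega^{-\kappa}\sqrt J,
$$

so $J\le C\omega^{-2\kappa}$.

**Step 5 (Restoring the Gaussian Noise).** We construct a probability density $\psi$ with

$$
\|K'_\omega*\psi-\phi_\sigma\|_1\le C\omega^{-2\kappa}. \tag{10}
$$

Taylor's theorem gives a polynomial $\mathsf P$, determined by the moments of $K$, such that $\mathsf P(0)=1$ and, for Schwartz $f$,

$$
\|K_\omega*f-\mathsf P(\nabla/\omega)f\|_1\le C\omega^{-2\kappa}\max_{|\alpha|=2\kappa}\|\partial^\alpha f\|_1.
$$

Let $\mathsf P_*$ be the Taylor polynomial of $1/\mathsf P$ of degree $2\kappa-1$, and set $\psi_0=\mathsf P_*(\nabla/\omega)\phi_\sigma$. Every term of $\mathsf P\mathsf P_*-1$ has degree at least $2\kappa$. Hence $\|K_\omega*\psi_0-\phi_\sigma\|_1\le C\omega^{-2\kappa}$, and $\int\psi_0=1$.

We can write $\psi_0=\phi_\sigma(1+V_\omega/\omega)$, where $V_\omega$ is a polynomial of bounded degree with bounded coefficients. The negative part of $\psi_0$ is at most $\phi_\sigma|V_\omega/\omega|^{2\kappa}$, so its mass is $O(\omega^{-2\kappa})$. The normalized positive part $\psi$ therefore satisfies (10).

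It follows that $\|p_u-k_u*\psi\|_1\le C\omega^{-2\kappa}$ for every $u$, and likewise for $\hat\theta$. Convolution with $\psi$ contracts Hellinger distance, so

$$
H^2(p_u,\hat p_u)\le3H^2(k_u,\hat k_u)+C\omega^{-2\kappa}.
$$

Integrating, and bounding $H^2$ by $2$ outside $[-R,R]^n$, gives $\mathcal L(\theta,\hat p)\le3J+C\omega^{-2\kappa}$. ∎

### A.3 Upper Bounds in Theorem 2

**Step 1 (Partial Labels).** We use the following case of Theorem 1 of Fournier and Guillin [2015]. If a distribution on $\mathbb R^D$, $D\ge3$, has second moment $M_2$, its expected $W_1$ distance from the empirical measure of $N$ samples is at most $C_DM_2^{1/2}N^{-1/D}$.

Choose $\hat\theta\in\mathcal M_B$ to minimize, within $1/N$, the largest $W_1$ distance to the empirical distributions of $(x,u_S)$. When $\nu$ is known, require $\hat\nu=\nu$. The choice can be made measurably from a countable subfamily whose partially labeled distributions are $W_1$-dense.

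The triangle inequality gives $\mathbb E\Delta\le CN^{-2b}$, where $b=1/(2d+2n)$. Thus $\Delta\le N^{-b}$ except with probability $CN^{-b}$. The loss never exceeds $2$, so Proposition 1 with $\omega^2=b(\log N)/C_0$ proves the upper bounds in parts 1 and 2.

For clean images, discard labels if necessary so that $\kappa<\infty$, and take $\omega=N^{b/C_0}$. This gives a polynomial rate.

**Step 2 (Complete Labels).** Partition the label and image spaces into cubes of side $h\le1$. If $u,u'$ lie in the same cube, (2) gives

$$
H^2(p_u,p_{u'})\le\mathrm{KL}(q_u\|q_{u'})\le Ch\int(1+|y|+|u|)^B\,q_u(dy).
$$

Let $I(u)$ be the cube containing $u$, and let $p_I$ be the density of $x$ given $u\in I$. Averaging over $u'$ and $u$ shows that $\int\|p_u-p_{I(u)}\|_1\,\nu(du)\le C\sqrt h$. Since $\|\nabla p_I\|_1\le\|\nabla\phi_\sigma\|_1$, replacing $p_I$ by its averages on image cubes costs at most $Ch$ in $L^1$.

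Let $\tilde p_u$ be the histogram of the images whose labels fall in $I(u)$, or any fixed density if there are none. Its $\nu$-averaged $L^1$ distance from the piecewise constant version of $p_{I(u)}$ is at most twice the $\ell^1$ error of the empirical joint cell probabilities.

At most $Ch^{-2(n+d)}$ joint cells meet the ball of radius $1/h$, and the others have total probability at most $Ch$. By Cauchy–Schwarz, the expected $\ell^1$ error is at most $Ch^{-(n+d)}N^{-1/2}+Ch$. Taking $h=N^{-1/(2n+2d+1)}$ completes part 3. ∎

### A.4 Lower Bounds in Theorem 2

Write $\varepsilon_\omega$ for a bound of the form $Ce^{-c\omega^2}$.

**Lemma 1 (Noise Hides the Phase).** *Let $Z\sim\mathcal N(a,v)$ with $v\ge1$, let $\xi\sim\mathcal N(0,\sigma^2)$ be independent, and let $\omega\ge1$. Then $(Z+\xi,\ \omega Z\bmod2\pi)$ is within $\varepsilon_\omega$ in total variation of $(Z+\xi,U)$, where $U$ is an independent uniform angle.*

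*Proof.* Given $Z+\xi$, the variable $Z$ is Gaussian with variance at least $\tau^2=\sigma^2/(1+\sigma^2)$. By its Fourier series, the conditional density of the phase relative to the uniform distribution differs from $1$ by at most $2\sum_{k\ge1}e^{-k^2\omega^2\tau^2/2}$. ∎

**Lemma 2.** *There are a density $\Phi_0$ and a nonzero integrable function $\Phi_1$, depending only on $n,d,\sigma$, with the following property. For each $\omega$ and each choice of coefficients in (4), a sufficiently large $\Omega$ gives, for all $u\in\{\pm1\}^n$,*

$$
\|p_u-\Phi_0-\bar t(u)\Phi_1\|_1\le\varepsilon_\omega,\qquad \bar t(u)=\sum_A\alpha_A\eta^{|A|}\chi_A(u).
$$

*Proof.* Fix $u$ and let $\Omega\to\infty$. By the Riemann–Lebesgue lemma, $(z,\ \Omega z_1\bmod2\pi)$ converges in distribution to $(z,U)$, with $U$ an independent uniform angle. For each $x$, the quantity $\phi_\sigma(x-g(z))$ is a bounded continuous function of this pair. So $p_u$ converges pointwise to the density obtained by replacing $\Omega z_1$ with $U$. Scheffé's lemma gives convergence in $L^1$.

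In the limit, $y_{n+1}$ depends on $z$ only through the phases $\vartheta_i=\omega z_i\bmod2\pi$. The density (3) is a Gaussian density times a bounded function of the phase. By Lemma 1, at a cost $\varepsilon_\omega$ we may therefore take all the $x_i$ and $\vartheta_i$, $i\le n$, to be independent. Here $x_i\sim\mathcal N(0,1+\sigma^2)$, and $\vartheta_i$ has density $(1+2\eta u_i\sin\vartheta)/2\pi$. Then $\mathbb E\sin\vartheta_i=\eta u_i$, so $\mathbb Et=\bar t(u)$.

Given $t$, the angle $\Theta_t(U)$ has density $(1+t\cos\vartheta)/2\pi$. This is affine in $t$, so $x$ has a density of the form $\Phi_0+\bar t(u)\Phi_1$. Finally $\int x_{n+1}\Phi_1=1/2$, so $\Phi_1\ne0$. ∎

**Step 1 (Known Label Distribution).** Use the uniform distribution $\nu_0$ in both models. Set all coefficients to zero in the first. In the second, set only $\alpha_T=1/2$. Up to $\varepsilon_\omega$ in $L^1$, the joint densities of $(x,u)$ differ by

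$$
2^{-n-1}\eta^\kappa\chi_T(u)\Phi_1(x).
$$

Every $S\in\mathcal S$ omits a label in $T$, and summing over that label cancels this term. So the distributions of $(x,u_S)$ are within $\varepsilon_\omega$. For large $\omega$, however, $\|p_u-p'_u\|_1\ge c\eta^\kappa$ for every $u\in\{\pm1\}^n$.

**Step 2 (Unknown Label Distribution).** Split $T=A\sqcup A'$ with $|A|=k=\lceil\kappa/2\rceil$. The first model uses $\nu_{1/2}$ and $\alpha_A=1/2$. The second uses $\nu_0$, $\alpha_A=1/2$ and $\alpha_{A'}=\eta^{k-|A'|}/4$. All other coefficients vanish.

Since $\chi_T\chi_A=\chi_{A'}$,

$$
\big(1+\tfrac12\chi_T\big)\big(\Phi_0+\tfrac12\eta^k\chi_A\Phi_1\big)
=\Big[\Phi_0+\eta^k\big(\tfrac12\chi_A+\tfrac14\chi_{A'}\big)\Phi_1\Big]+\tfrac12\chi_T\Phi_0.
$$

Up to $\varepsilon_\omega$, the left side and the bracket are $2^n$ times the joint densities of the two models. The last term again cancels on every $(x,u_S)$. The conditional generators satisfy $\|p_u-p'_u\|_1\ge c\eta^k$ for large $\omega$.

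**Step 3 (Two-Point Bound).** Take $\omega=C'\sqrt{\log N}$ with $C'$ large. For either pair, the distributions of the whole training set are then within $N|\mathcal S|\varepsilon_\omega\le1/2$ in total variation. Both label distributions are at least $\nu_0/2$, so every estimate satisfies

$$
\mathcal L(\theta,\tilde p)+\mathcal L(\theta',\tilde p)\ge\frac14\int H^2(p_u,p'_u)\,\nu_0(du)\ge\frac1{16}\min_{u\in\{\pm1\}^n}\|p_u-p'_u\|_1^2.
$$

Integrate against the minimum of the two data distributions, which has mass at least $1/2$. One of the two risks is then at least a quarter of the right side. This gives $c(\log N)^{-\kappa}$ for the first pair and $c(\log N)^{-\lceil\kappa/2\rceil}$ for the second. ∎

### A.5 Proof of Theorem 3

**Step 1 (Variability).** The natural parameters of (5) are

$$
\frac{(u_i,\,-1/2)}{2+\sin u_i}\quad(i\notin T),\qquad \frac{(b_iu_i,\,-1/2)}{1-b_i^2}\quad(i\in T).
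$$

Suppose a linear combination of these $2n$ functions is constant. Varying $u_i$ eliminates both coefficients for $i\notin T$, and the first coefficient for $i\in T$. Varying $z_j$ while the path crosses an edge in direction $i$ changes only $b_i$, which eliminates the remaining coefficient. The parameter vectors therefore affinely span $\mathbb R^{2n}$.

**Step 2 (Partial Labels).** At a uniform time, $\gamma^\pm$ is distributed as an equal mixture of the uniform distribution on the edges and the uniform distribution on the vertices of product $\pm1$. These two mixtures agree on every proper subset of coordinates.

The other factors depend on $z_j$ only through its phase $\omega z_j\bmod2\pi$. Apply Lemma 1 conditionally on $u$. At a cost $\varepsilon_\omega$, we may take this phase to be uniform and independent of $(x_j,u)$.

Given $S\in\mathcal S$, choose $i\in T\setminus S$. Conditionally on the slopes, the pairs $(z_k,u_k)$, $k\in T$, are independent, and $z_i\sim\mathcal N(0,1)$ whatever the value of $b_i$. The distribution of $(x,u_S)$ thus depends on the path only through the distribution of $(b_k)_{k\ne i}$, which is the same for both signs. So $\theta^+$ and $\theta^-$ are within $\varepsilon_\omega$ on every $(x,u_S)$.

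**Step 3 (Complete Labels).** Let $V=\prod_{i\in T}x_iu_i$. Then $\mathbb E[V\mid z_j]=\prod_{i\in T}b_i$ and $\mathbb EV^2\le(3+\sigma^2)^\kappa$. Expand the product of the slopes. At a uniform phase, only the top-degree term differs between the models, and its mean is $\pm\eta^\kappa/2$. Lemma 1 gives

$$
\big|\mathbb E^+V-\mathbb E^-V-\eta^\kappa\big|\le\varepsilon_\omega. \tag{11}
$$

Take $\eta=1/4$ and $\omega=cL$, with $c$ small enough that the slopes are $L$-Lipschitz. By (11) and Chebyshev's inequality, thresholding the sample mean of $V$ distinguishes the models from a constant number of fully labeled samples. By Step 2, a test under $\mathcal S$ requires $N|\mathcal S|\varepsilon_\omega\ge1/3$. This forces $N\ge e^{cL^2}$ for large $L$.

Finally, take $\eta=1/\omega$. The slopes are then uniformly Lipschitz and lie in $[1/4,3/4]$. With $\ell_i=\log p_i$, both models belong to $\mathcal M_B$ for $B\ge B_0(n)$. Cauchy–Schwarz and (11) give, for large $\omega$,

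$$
\int H^2(p_u^+,p_u^-)\,\nu(du)\ge\frac{(\mathbb E^+V-\mathbb E^-V)^2}{2(\mathbb E^+V^2+\mathbb E^-V^2)}\ge c\,\omega^{-2\kappa}.
$$

The two-point argument of A.4, with $\omega=C'\sqrt{\log N}$, yields the lower bound $c(\log N)^{-\kappa}$. ∎
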